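\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Exact Channel Allocation from Polylogarithmically Many Sensed Bits: Random Assignment in Linear Work and Polylogarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal channel allocation asks for a maximum-weight assignment of $N$ links to $K$ channels. In an ad-hoc network, each link knows only its own channel qualities. If it can sense one channel at a time, it learns at most one bit per slot about the rest of the network. Known protocols that reach the optimum under this restriction need polynomially many slots. We prove that over random channels, polylogarithmically many slots suffice to find the \emph{exactly} optimal allocation with high probability, even at full load $K=N$. Each link hears only polylogarithmically many bits during the entire protocol. The result covers Rayleigh fading with link-dependent path loss, Gaussian qualities, and the classical random assignment problem with uniform or exponential costs. It also gives a parallel algorithm that solves these problems exactly in linear work and polylogarithmic depth, whereas known algorithms with near-linear work have depth about $\sqrt N$. The protocol alternates short auctions with contractions. The main step of the analysis shows that the optimal dual forest contains an expander at every scale, which forces approximate equilibrium prices to be uniformly accurate.
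\end{abstract}

\section{Introduction}

Assigning channels to links so that the sum of their qualities is maximal is a basic task in a shared spectrum. A base station that holds the whole quality matrix can solve it by the Hungarian method. In an ad-hoc network the rows of this matrix are held by different devices, and the time they spend on coordination is lost for data.

The auction algorithm \cite{bertsekas} is the usual starting point for a distributed solution. Naparstek and Leshem \cite{nl14} replaced its auctioneer by carrier sensing. Zafaruddin, Bistritz, Leshem and Niyato \cite{source} added online learning and discrete time, and showed that it is enough for a link to sense whether a single channel is busy. Their regret is logarithmic in the horizon, but each of their auction phases lasts more than $K^2N$ slots. Their simulations on fading channels succeed with much shorter auctions. This raises the question of how the coordination time on such channels really grows with the size of the network.

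Two features make the question hard. First, the exact optimum is a global object. At full load it depends on long alternating paths and on polynomially small differences of quality. Second, a link receives one bit per slot. Without this restriction, every link could report its few best channels to a leader in one round. With it, a protocol that takes $o(N)$ slots cannot give any link even one bit about each of the others, let alone the vector of prices.

In this paper, we show that $(\log K)^{O(1)}$ slots suffice. After a link has selected its best channels, its computation is polylogarithmic as well. Consequently, the random assignment problem has an exact parallel algorithm with linear work and polylogarithmic depth.

The idea is as follows. At the largest equilibrium prices, each link is indifferent between exactly two channels, and these pairs form a forest. Suppose that the prices are known up to an error $s$. Most links can then identify their two channels, and we contract these pairs. A short auction on the contracted graph pays its bid increment only at the remaining links. We prove that this auction reduces the error of \emph{every} price to $s/2$. After $O(\log K)$ such stages the forest is known exactly.

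\subsection{Related Works}

For i.i.d.\ qualities and $K=N$, the distributed auction reaches an $N\varepsilon$-optimal allocation in $O(N^2/\varepsilon)$ expected iterations \cite{nl14}. That paper also proposed restricting each link to its few best channels, as we do. Faster bounds are known for unweighted matching in random graphs \cite{motwani,nl16}. In multi-player bandits, collisions have been used as bits \cite{sic}, and near-centralized regret is obtained by sending the estimated matrix to a leader \cite{beacon}. Our protocol uses busy and idle slots as bits in the same way.

The random assignment problem has a long history, see \cite{aldous}. Karp \cite{karp} solved it sequentially in $O(N^2\log N)$ expected time. Salez and Shah \cite{salez} showed that a bounded number of belief propagation iterations achieves any fixed relative accuracy, which does not give the exact optimum. For worst-case inputs, polylogarithmic depth is possible by matrix inversion, with superlinear work \cite{mvv}. Interior point methods have depth $\tilde O(\sqrt N)$ \cite{ls}, with near-linear work on dense inputs \cite{brand}. They take $\tilde O(\sqrt N)$ rounds when every node hears all the others \cite{forster}. Here $\tilde O$ hides polylogarithmic factors. We know of no earlier exact algorithm for random assignment with near-linear work and polylogarithmic depth, or with polylogarithmic total communication at every node.

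Several of our ingredients are known. The dual tree and its conditional law appear, for classical cost distributions, in the work of Mordant \cite{mordant}, who also uses the matrix-tree theorem, and in \cite{atsp}. See also \cite{css,bell}. We rederive this law for our distributions. Expansion was used to bound dual variables in \cite{fs}, and one of our tree estimates is an analogue of the height bounds in \cite{adj}. Price scaling follows \cite{bertsekas,gt,gabow}. Contraction during scaling goes back to \cite{orlin}, and contraction of degree-two vertices to \cite{ks}. We use the disjoint paths algorithm of \cite{hhs} as a black box. The new steps are the expansion of the forest at every scale (Lemma~\ref{lem:forest}) and the uniform price accuracy that it implies (Lemmas~\ref{lem:level} and~\ref{lem:stage}).

\subsection{Outline}

Section II gives the model. Section III presents the protocol and the main theorem. Section IV studies the forest behind the contraction phase, and Section V analyzes the auction and pricing phases. Section VI concludes. Full proofs are in the appendices.

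\section{System Model}

Fix constants $\kappa\ge2$ and $\gamma\ge1$. There are $N$ links and $K$ channels, with $N\le K\le\kappa N$. Link $n$ knows its quality of service (QoS) $Q_{n,i}$ on each channel $i$. An allocation gives the links distinct channels $a_1,\dots,a_N$, and it is optimal if it maximizes $\sum_nQ_{n,a_n}$.

The access model is that of \cite{source}. Time is slotted, and all links are within sensing range of each other. In a slot, a link may either transmit on one channel or sense one channel. Sensing reveals only whether some link is transmitting there. The links start together and have private coins. They know $K$, $\kappa$ and $\gamma$. They have no identifiers, and they know neither $N$ nor the distribution of $Q$.

Our assumption concerns only the upper tails of the entries.

\begin{defn}\label{def:regular}
The matrix $Q$ is \emph{regular} if its entries are independent and there are offsets $\mu_n$ and a scale $\lambda\in[K^{-\kappa},K^\kappa]$ such that the variables $V_{n,i}=\lambda(Q_{n,i}-\mu_n)$ all satisfy (A) or all satisfy (B).
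\begin{itemize}
\item[(A)] \emph{Fading tail.} There are a common interval $[q_-,q_+]$ and a common function $\varphi$ on it with slope in $[1/\kappa,\kappa]$, $\varphi(q_-)=\frac12\ln K$ and $\varphi(q_+)=(\gamma+3)\ln K$. On this interval $V_{n,i}$ has a density between $e^{-\varphi}/\kappa$ and $\kappa e^{-\varphi}$, and $\Pr(V_{n,i}>q_+)\le\kappa K^{-\gamma-3}$.
\item[(B)] \emph{Bounded QoS.} We have $V_{n,i}\le0$, and on $[q_-,q_+]=[-\sqrt K,0]$ it has a density between $1/(\kappa K)$ and $\kappa/K$.
\end{itemize}
\end{defn}

The following models are regular for every $\gamma$, with a suitable $\kappa$ and large $K$.
\begin{itemize}
\item \emph{Rayleigh fading.} Here $Q_{n,i}=\ln(1+\rho_nX_{n,i})$, with i.i.d.\ unit exponentials $X_{n,i}$ and arbitrary mean SNRs $\rho_n$ above a positive constant. Take $\lambda=\ln K$, $\mu_n=\ln\rho_n$ and $\varphi(q)=e^{q/\ln K}$. The density of $V_{n,i}$ is $e^{1/\rho_n}(\varphi/\ln K)e^{-\varphi}$.
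\item \emph{Gaussian QoS} with unit variance and means $\mu_n$. Take $\lambda=\sqrt{\ln K}$ and let $e^{-\varphi}$ be the density of $V_{n,i}$.
\item \emph{Classical random assignment.} The costs $-Q_{n,i}$ are i.i.d.\ uniform on $[0,1]$ or unit exponential. This is case (B) with $\lambda=K$.
\end{itemize}

Throughout, $K$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\gamma$, and $\asymp$ denotes equality up to such factors. \emph{With high probability} (w.h.p.) means with probability $1-O(K^{-\gamma-1})$.

\section{Protocol Description}

The links first acquire ranks $1,\dots,N$. Links $1,\dots,N-1$ form the \emph{market}, and link $N$ waits until the last step. Thus the market always leaves a channel free. The protocol maintains price estimates $\hat p$ and an error bound $s$. It uses the parameters
\begin{equation}\label{eq:par}
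\varepsilon=s/\Lambda^{34},\qquad\delta=s/\Lambda^{50},\qquad H=4s/\delta=4\Lambda^{50},
\end{equation}
where $\Lambda$ is the least power of two above $(\ln K)^{c_0}$ and $c_0$ is a large constant.

\begin{defn}
The protocol is divided into \emph{stages}, and $s$ is halved after each of them. A stage has three phases.
\end{defn}
\begin{enumerate}
\item \textbf{Contraction Phase} - each link with only two plausible channels merges them. This produces a bipartite multigraph $G$ between \emph{bidders} and \emph{clusters} of channels.
\item \textbf{Auction Phase} - $H$ rounds of short augmentations and small price increases match the bidders to the clusters.
\item \textbf{Pricing Phase} - the prices are raised as far as this matching allows, and become the new estimates.
\end{enumerate}

Algorithm~\ref{alg} uses the following conventions. An edge $(u,y)$ of $G$ joins bidder $u$ to the cluster of channel $y$. Given prices $p_y$ and profits $w_u$, its reduced cost is
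\[
r(u,y)=w_u+p_y-Q_{u,y}.
\]
A \emph{matching} $M$ has at most one edge at each cluster and respects the capacities of the bidders. A cluster is \emph{filled} if it has an edge of $M$. An edge outside $M$ gives an \emph{arc} from its bidder to its cluster, with cost $r$. An edge of $M$ gives the opposite arc, with cost $-r$. To \emph{raise} a cluster by $t$ is to add $t$ to all its prices. To raise a bidder by $t$ is to subtract $t$ from its profit.

\begin{algorithm}[t]
\caption{Allocation by Repeated Contraction}\label{alg}
\textbf{Initialization} - Each link keeps a \emph{shortlist} of its $\Lambda$ best channels. It subtracts the smallest shortlisted value from these values and rounds them to $\lceil c_0\log_2K\rceil$ binary places. Below, $Q$ denotes the results. Set $\hat p=0$, and let $s$ be the least power of two that bounds all the results.

\textbf{Repeat}

\textbf{A. Contraction Phase}
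\begin{enumerate}
\item The \emph{candidates} of a market link $u$ are the shortlisted $y$ for which $Q_{u,y}-\hat p_y$ is within $3s$ of its maximum over the shortlist. The link is \emph{passive} if it has exactly two candidates, and \emph{active} otherwise.
\item Join the two candidates of each passive link. The components are the clusters. In each cluster, put $p_y=\hat p_y$ for one channel. Choose the other prices so that each passive link is indifferent between its candidates.
\item If no link is active, go to Output.
\item The bidders are the active links, with capacity $1$, and a \emph{pool} $o$, with capacity $K-N+1$. Every channel $y$ is a candidate of $o$, with $Q_{o,y}=0$. The graph $G$ has an edge $(u,y)$ for each candidate $y$ of each bidder $u$. Set $M=\emptyset$ and $w_u=\max_y(Q_{u,y}-p_y)$, where $y$ ranges over the candidates.
\end{enumerate}
\textbf{B. Auction Phase} - do $H$ times:
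\begin{enumerate}
\item Consider paths of at most $H$ arcs, all of negative cost, from bidders with spare capacity to unfilled clusters. Find a maximal edge-disjoint family of them that respects the spare capacities and has distinct end clusters. Augment $M$ along these paths.
\item Let $j(v)\in[0,\infty]$ be the least number of arcs in a path of negative arcs from a bidder with spare capacity to $v$. Raise every vertex $v$ by $\delta\max\{0,1-j(v)/H\}$.
\end{enumerate}
\textbf{C. Pricing Phase}
\begin{enumerate}
\item Give each arc a length equal to its cost plus $\varepsilon$. Raise every vertex $v$ by $\min\{\mathrm{dist}(v,o),8s\}$.
\item Set $\hat p_y=p_y+w_o$ for all $y$, and halve $s$.
\end{enumerate}
\textbf{Output} - Each cluster is a tree. Root it at its cheapest channel, and shift its prices so that this channel costs zero. Each market link takes its candidate that is farther from the root. Link $N$ then takes its most profitable shortlisted channel, and each market link on the path from that channel to the root moves one step toward the root.
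\end{algorithm}

\begin{thm}[Main Theorem]\label{thm:main}
For all $\kappa$ and $\gamma$ there is a constant $C$ such that, for all large $K$ and every regular $Q$, the following hold with probability at least $1-K^{-\gamma}$.
\begin{enumerate}
\item The links can run Algorithm~\ref{alg} by single-channel carrier sensing in $(\ln K)^C$ slots. At the end, each link knows its channel in the optimal allocation for $Q$.
\item On a parallel random access machine (PRAM), Algorithm~\ref{alg} finds the optimal allocation in depth $(\ln K)^C$ and work $O(NK)$. After the shortlists have been selected, the work is at most $N(\ln K)^C$.
\end{enumerate}
Both statements remain true if the algorithm is given arbitrary estimates of the entries with errors at most $K^{-C}$.
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:forest} gives three properties of the optimal dual forest that hold w.h.p. Under these properties, Lemma~\ref{lem:stage} shows deterministically that every stage halves the price error. Hence the dependence between stages needs no probabilistic analysis. Lemma~\ref{lem:emul} turns the parallel algorithm into a protocol. The details are in Appendix A.
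\end{IEEEproof}

\subsection{Implementation Issues}

No link stores $G$ or the price vector. These are spread over the network by the following standard emulation. We use the exclusive-read exclusive-write PRAM with words of $O(\log K)$ bits.

\begin{lem}\label{lem:emul}
W.h.p., the links learn $N$ and acquire distinct ranks $1,\dots,N$ in $O(\log^2K)$ slots. They can then emulate any PRAM computation of work $\tilde O(N)$ and depth $\tilde O(1)$ in $\tilde O(1)$ slots, with $\tilde O(1)$ operations per link.
\end{lem}
\begin{IEEEproof}
Disjoint pairs of links can signal at the same time on different channels, which is enough to run a sorting network. See Appendix B.
\end{IEEEproof}

If the rows are known and $0\le Q_{n,i}\le Q_{\max}$, then on the event of Theorem~\ref{thm:main} the total regret is at most $Q_{\max}N(\ln K)^C$ over any horizon. If the rows must be learned, the protocol can replace the auction phase of \cite{source}, since it tolerates estimation errors. It does not reduce the cost of exploration.

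Independence and bounded densities alone would not suffice for Theorem~\ref{thm:main}, as a routine reduction shows. Let $K=2k$, $N=k+1$ and $X,Y\subseteq\{1,\dots,k\}$. Give link $i\le k$ the value $10$ on channel $k+i$ if $i\in Y$, and on channel $i$ otherwise. Give link $N$ the value $4$ on $X$. Set all other values to zero, and add independent uniform $[0,1]$ noise to every entry. By an exchange argument, each link $i\le k$ gets its favorite channel in the optimum. So link $N$ gets a channel of $X$ exactly when $X\cap Y\neq\emptyset$. Two parties holding $X$ and $Y$ can simulate a slot with $O(\log K)$ bits. Since set disjointness needs $\Omega(k)$ bits \cite{razborov}, a protocol for all such instances needs $\Omega(K/\log K)$ slots.

\section{Contraction Phase - The Equilibrium Forest}\label{sec:forest}

In this section we describe the forest that the contraction phase uncovers. We work with the normalized values $V$, which have the same optimal allocation as $Q$.

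It is convenient to complete the laws outside $[q_-,q_+]$. In case (A), extend $\varphi$ to the real line with slope one, put $h=e^{-\varphi}$, and give each entry the density $h$ above $q_+$. In case (B), put $h(q)=K^{-1}\mathbf 1\{q\le0\}$. In both cases, place the remaining mass below $q_-$ so that the density $f_{n,i}$ and the distribution function $F_{n,i}$ satisfy $f_{n,i}/F_{n,i}=h$ there. The completed densities are bounded by $C$, and
\begin{equation}\label{eq:haz}
h_{n,i}:=f_{n,i}/F_{n,i}\asymp h\quad\text{on the whole line}.
\end{equation}
The original and completed matrices can be coupled so that, w.h.p., all the values $\max\{V_{n,i},q_-\}$ agree. The rest of this section concerns the completed matrix.

Let $M^*$ be the optimal allocation of the market, and let $u(x)$ be the holder of channel $x$. The unused channels are the \emph{roots}, and $R$ denotes their set. Give the move from a non-root $x$ to $y$ the length $V_{u(x),x}-V_{u(x),y}$, and let $p^*_x$ be the distance from $x$ to $R$. Almost surely, $M^*$ is unique, all cycles have positive length, $p^*_x>0$ for $x\notin R$, and shortest paths are unique. Let the \emph{parent} $\pi(x)$ be the next channel on the shortest path from $x$. This defines a forest rooted at $R$. For $u=u(x)$, define the profit and the \emph{slack}
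\[
w^*_u=V_{u,x}-p^*_x,\qquad r^*(u,y)=w^*_u+p^*_y-V_{u,y}\ge0.
\]
The slack vanishes exactly for $y\in\{x,\pi(x)\}$. A move from $x$ to any other channel is a \emph{jump}. It is a \emph{$t$-jump} if its slack is at most $t$. A \emph{chain} is a sequence of distinct channels $x,\pi(x),\pi^2(x),\dots$. The \emph{depth} of a channel is its number of steps to a root.

\begin{lem}[Law of the Equilibrium]\label{lem:law}
Given $(M^*,p^*)$, the rows of the market are distributed as independent samples from certain laws $\nu_x$, $x\notin R$, conditioned on the parents forming a forest. There are $\Gamma=(\ln K)^C\ge\ln^2K$ and a deterministic level $\theta_0>q_-+2$ such that each row of $V$ has at most $\Gamma$ entries above $\theta_0-2$ in expectation. Moreover, w.h.p.\ $(M^*,p^*)$ determines a set $\mathcal O\supseteq R$ of at least $K/\Gamma$ \emph{ordinary} channels such that the following hold under each $\nu_x$.
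\begin{enumerate}
\item[(a)] For $y\ne x$, the probability $\nu_x(y)$ that $\pi(x)=y$ lies in $[e^{-\Gamma},\Gamma/K]$. It is at least $1/(\Gamma K)$ if $y\in\mathcal O$.
\item[(b)] Given $\pi(x)$, for $t\le1$ the expected number of $t$-jumps from $x$ is at most $\Gamma t$. For $Y\subseteq\mathcal O\setminus\{x,\pi(x)\}$, there is a $t$-jump from $x$ into $Y$ with probability at least $t|Y|/(\Gamma K)$.
\end{enumerate}
Finally, w.h.p.\ $\max_y(V_{n,y}-p^*_y)\ge\theta_0$ for all $N$ links.
\end{lem}
\begin{IEEEproof}
A change of variables gives the laws $\nu_x$ explicitly, and we estimate them in cases (A) and (B). See Appendix C.
\end{IEEEproof}

We now view the forest at a scale $\ell\ge2$. A \emph{landmark} is a channel whose depth is a positive multiple of $\ell$ and which has a descendant at distance $\ell-1$. Its \emph{cell} consists of itself and its descendants at distance less than $\ell$. Its \emph{stem} is the chain of $\ell$ channels that starts at it. The cells are disjoint. Every chain of $2\ell$ channels contains a landmark in one of the positions $\ell,\dots,2\ell-1$.

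\begin{lem}[Expansion at Every Scale]\label{lem:forest}
W.h.p.\ the following properties hold.
\begin{enumerate}
\item[(P1)] For all $t>0$, a chain of $m$ channels contains at most $\Lambda(1+mt)$ channels that have a $t$-jump.
\item[(P2)] For all integers $\ell\ge1$, a simple path that consists of chains of at most $2\ell$ channels, joined by $1/(\Lambda\ell)$-jumps, has fewer than $\Lambda$ jumps.
\item[(P3)] For each $\sigma\in(0,1]$ there is an integer scale $\ell\in[\Lambda^7/\sigma,\Lambda^9/\sigma]$ with two properties. First, each channel lies on at most $\Lambda^3$ stems. Second, if $X$ and $Y$ are disjoint sets of landmarks and no $\sigma$-jump leads from a stem of $X$ to a cell of $Y$, then at least $\min\{|X|,|Y|\}$ landmarks lie outside $X\cup Y$.
\end{enumerate}
They continue to hold if any jumps of slack above $1$ are deleted and each remaining slack is multiplied by an arbitrary factor in $[1/2,2]$.
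\end{lem}
\begin{IEEEproof}
Up to polylogarithmic factors, every cell has size $\ell^2$. The jumps therefore form a random graph on the landmarks with large in-degrees and out-degrees. See Appendix D.
\end{IEEEproof}

\section{Auction and Pricing Phases - Halving the Price Error}\label{sec:stage}

This section is deterministic. It concerns the shortlisted and rounded instance, measured in normalized units. We assume that this instance has a forest as in Section~\ref{sec:forest}, with positive jump slacks and properties (P1)--(P3). Appendix A verifies this assumption. Consider a stage that starts with
\begin{equation}\label{eq:inv}
\max_y|\hat p_y-p^*_y|\le s\le\Lambda^2.
\end{equation}
Put
\[
\sigma=s/\Lambda^2,\qquad L=\Lambda^{14},\qquad\tau=\sigma/(2L),
\]
and take $\ell$ from (P3). Then $1\le s\ell\le\Lambda^{11}$.

By \eqref{eq:inv}, every shortlisted channel of slack at most $s$ is a candidate, and every candidate of a link has slack at most $5s$. So a passive link $u(x)$ has the candidates $x$ and $\pi(x)$, and the clusters are connected pieces of the forest. The \emph{top} of a cluster is its channel of least depth. It is either a root or an \emph{active channel}, meaning that its holder is active. Each active channel has a $5s$-jump. By (P1),
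\begin{equation}\label{eq:active}
\text{a chain of at most $2\ell$ channels has at most $11\Lambda^{12}$ active channels.}
\end{equation}
Giving the roots to the pool turns $M^*$ into a matching of $G$ that fills every cluster at its top and uses all the capacity. Put $w^*_o=0$ and $r^*(o,y)=p^*_y$.

Passive links are indifferent under both $p$ and $p^*$. Hence $p-p^*$ is constant on each cluster $B$. We call this constant the \emph{level} $d_B$ of the cluster and of its channels. The level of a bidder is $d_u=w^*_u-w_u$. Raising a vertex increases its level by the same amount, and
\begin{equation}\label{eq:red}
r(u,y)=r^*(u,y)+d_B-d_u\qquad(y\in B).
\end{equation}
A state is \emph{$\varepsilon$-tight} if all arcs have cost at least $-\varepsilon$.

To compare $M$ with $M^*$, traverse the edges of $M^*$ from cluster to bidder and all other edges from bidder to cluster. The symmetric difference $M\triangle M^*$ then splits into simple cycles and simple paths from unfilled clusters to bidders with spare capacity. We call these \emph{strands}. Different strands can share only the vertex $o$. By \eqref{eq:red}, in an $\varepsilon$-tight state,
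\begin{align}
&\text{along an edge $e$ of a strand, the level rises by at most }\varepsilon-r^*(e);\label{eq:up}\\
&\text{along any other edge $e$, the level falls by at most }\varepsilon+r^*(e).\label{eq:down}
\end{align}
An \emph{upcrossing} of $(a,a+\tau)$ is a subpath of a strand that starts at level at most $a$, ends at level at least $a+\tau$, and has all its interior levels in $(a,a+\tau)$.

A \emph{route} is a chain of at most $2\ell$ channels, or two such chains joined by a $\sigma$-jump. A route that ends at a root may be continued to $o$. A route induces a walk in $G$ of total slack at most $\sigma$. By \eqref{eq:active}, this walk has at most $L$ edges.

\begin{lem}[Levels of the Landmarks]\label{lem:level}
Consider an $\varepsilon$-tight state, and let $a$ be at least the level of every unfilled cluster.
\begin{enumerate}
\item[(i)] A subpath of a strand, or a whole cycle, with $m\ge32L$ edges and total slack at most $\varepsilon m$ has at least $m/(8L)$ landmarks in its interior clusters. In particular, every upcrossing of an interval of length $\tau$ has at least $2\Lambda^3$ of them.
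\item[(ii)] If a route leads from level at least $a+2\sigma$ to level at most $a$, then some landmark has its level in $(a,a+2\sigma)$.
\item[(iii)] There cannot be both a landmark of level at most $a$ and one of level at least $a+\Lambda\sigma$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
A route can fall steeply only along a strand. The strand must regain this height slowly, passing many landmarks. Thus steep edges are too few to cut the expander of (P3). See Appendix E.
\end{IEEEproof}

\begin{lem}[One Stage]\label{lem:stage}
Under \eqref{eq:inv}, the auction phase fills every cluster, and the pricing phase produces estimates with $\max_y|\hat p_y-p^*_y|\le s/2$.
\end{lem}
\begin{IEEEproof}
A bidder left with spare capacity would force landmarks at distant levels, contradicting Lemma~\ref{lem:level}(iii). After the pricing phase, routes bound every level from above and shortest paths bound it from below. See Appendix F.
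\end{IEEEproof}

\section{Conclusions}

We showed that links that sense one channel at a time can find the exactly optimal allocation over random channels after hearing polylogarithmically many bits each. The same algorithm solves the classical random assignment problem in linear work and polylogarithmic depth. So neither exactness nor single-channel sensing forces a polynomial coordination time.

The result is asymptotic. The exponent of the logarithm is very large, and we make no claim about networks of practical size. The protocol also signals through busy and idle slots far more than a back-off rule does. It remains open whether a small exponent or a pure back-off protocol is possible, and whether the result extends to correlated fading.

\appendices

\section{Proof of Theorem \ref{thm:main}}

The ranks are independent of $Q$, so we condition on them. We use the coupling of Section~\ref{sec:forest} and the events of Lemmas~\ref{lem:law} and~\ref{lem:forest}. Let $\eta$ bound the combined estimation and rounding error in normalized units. By the choice of constants, $\eta$ can be made smaller than any fixed power of $1/K$.

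\emph{Shortlists.} W.h.p.\ no entry exceeds $q_+$. By Chernoff's bound, w.h.p.\ each row has fewer than $\Lambda$ entries above $\theta_0-2$, and at least $\Lambda$ entries above $\max\{q_-,q_+-C\Lambda\}+1$. This has three consequences.
\begin{itemize}
\item All shortlisted entries agree with those of the completed matrix, and the initial value of $s$ is at most $\Lambda^2$.
\item Every entry of value at least $\theta_0-1$ is shortlisted. Since all profits are at least $\theta_0$, this includes all entries of slack at most $1$ and the best channel of link $N$ at the prices $p^*$.
\item The smallest shortlisted value in each row is at most $\theta_0-2$. Hence $p^*_x=V_{u(x),x}-w^*_{u(x)}\le s-1$ for the initial $s$.
\end{itemize}

\emph{Margins.} Let $\zeta=K^{-\gamma-4}$. By Lemma~\ref{lem:law}(b), w.h.p.\ there is no $\zeta$-jump. The row of link $N$ is independent of $p^*$ and has bounded densities, so w.h.p.\ its two largest profits differ by more than $\zeta$. Next we use the isolation argument of \cite{mvv}. Given all other entries, an entry belongs to $M^*$ exactly when it exceeds a threshold. If the two best allocations of the market differ by at most $\zeta$, some entry is within $\zeta$ of its threshold. This has probability at most $CK^2\zeta$. Moving the holders along the chain from a non-root $x$ loses exactly $p^*_x$. Hence w.h.p.\ all non-root prices exceed $\zeta$.

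Now recompute the prices from the rounded values, along the same forest. Prices change by at most $2K\eta$, and slacks by at most $5K\eta$. Take $\eta\le\zeta/(10K)$. Then non-root prices stay positive, and each slack changes by a factor in $[1/2,2]$. So the instance seen by the algorithm has the same $M^*$ and the same forest, and link $N$ has the same best channel. It satisfies (P1)--(P3) by Lemma~\ref{lem:forest}, and \eqref{eq:inv} holds initially.

\emph{Correctness.} By Lemma~\ref{lem:stage}, \eqref{eq:inv} holds in every stage. No link is active once $5s<\zeta/2$, so the algorithm stops after $O(\log K)$ stages. When it stops, the clusters are the trees of the forest. The output step therefore recovers the roots, the prices and $M^*$.

In the final allocation, every link holds a channel that maximizes $V_{n,y}-p^*_y$, where $p^*$ denotes the unrounded prices. This is also true for the original matrix, since it differs from the completed one only in entries below $q_-<\theta_0$. Prices are nonnegative, and unused channels have price zero. The value of the allocation is thus $\sum_n\max_y(V_{n,y}-p^*_y)+\sum_yp^*_y$, which is an upper bound on the value of every allocation.

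\emph{Complexity.} The shortlists are found by parallel selection in linear work and polylogarithmic depth \cite{jaja}. After that there are $\tilde O(N)$ edges. All numbers have $O(\log K)$ bits, because $s$ and the parameters \eqref{eq:par} are powers of two in the units used by the algorithm. Components, rooting and path sums in a forest take near-linear work and polylogarithmic depth, using Euler tours \cite{jaja}. Step B.2 takes $H$ rounds of breadth-first search. In step C.1 all lengths are at least $\varepsilon/2$ (Appendix F), so $16s/\varepsilon$ rounds of Bellman--Ford suffice.

For step B.1 we use the following result \cite[Theorem 3.1 and Section 13]{hhs}. Given a digraph with $m$ arcs, disjoint sets of sources and sinks, and a bound $H'$, a maximal family of arc-disjoint source-to-sink paths of at most $H'$ arcs can be found deterministically with $m$ processors in time $\mathrm{poly}(H',\log m)$. We apply it to the negative arcs, each subdivided once, with $H'=2H+2$. We attach one new source for each unit of spare capacity and one new sink to each unfilled cluster.

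Since $H$ is polylogarithmic, part 2 follows. The algorithm is cut off if it exceeds these bounds. Part 1 follows from Lemma~\ref{lem:emul}, as each link selects its own shortlist. The total failure probability is $O(K^{-\gamma-1})\le K^{-\gamma}$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:emul}}

An \emph{address} is a channel together with a slot parity, so there are $2K$ addresses. In each of $C\ln K$ rounds, every link without an address applies for a uniformly random one. The round consists of $C\ln K$ tests of two slots each. In a test, each owner and each applicant either transmits or senses at its address, with equal probabilities. An applicant that never hears a transmission becomes an owner. An applicant is alone at its address with probability at least $1/2$. If it is not alone, it hears a transmission in each test with probability at least $1/4$. So w.h.p.\ all links obtain distinct addresses.

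Place the addresses at the leaves of a binary tree and proceed upward. Suppose that each link knows the number of links in its current subtree and its rank among them. Each pair of sibling subtrees gets its own channel. The first link of each sibling in turn signals its count in binary, while the links of the other sibling sense. Silence means zero. All links can then update their counts and ranks. This takes $O(\log^2K)$ slots in total.

For the emulation, spread the processors and the memory cells in use evenly over the first $2^{\lfloor\log_2N\rfloor}$ links. Each remaining link passes its input to, and gets its output from, one of these. A PRAM step is performed by sorting the cells and requests by memory location, serving each request from the adjacent record, and sorting back. Batcher's bitonic network \cite{batcher} sorts in $O(\log^2K)$ layers. In each layer, a link either works locally or exchanges its $\tilde O(1)$ records with one partner. A pair does this bit by bit, on the channel indexed by its smaller rank. Adjacent records on different links are handled by two more such exchanges. \hfill$\blacksquare$

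\section{Proof of Lemma \ref{lem:law}}

Write $p=p^*$. Fix an allocation and a forest $\pi$ rooted at its unused channels. For $u=u(x)$, substitute
\[
V_{u,x}=w_u+p_x,\qquad V_{u,\pi(x)}=w_u+p_{\pi(x)},
\]
with $p=0$ on $R$. Ordering the channels by depth shows that the Jacobian is $\pm1$. Up to a null set, the allocation and the forest are the optimal ones exactly when $p>0$ off $R$ and all other entries satisfy $V_{u,i}<w_u+p_i$. For fixed $(M^*,p)$, the joint density is therefore a product over the rows, restricted to acyclic $\pi$.

The factor of row $u=u(x)$ defines $\nu_x$. Under it, $(w_u,\pi(x))=(w,y)$ has density proportional to
\begin{equation}\label{eq:row}
h_{u,x}(w+p_x)\,h_{u,y}(w+p_y)\,E_u(w),\qquad E_u(w)=\prod_iF_{u,i}(w+p_i),
\end{equation}
for $y\ne x$. Given $(w,y)$, the other entries are independent and conditioned to lie below $w+p_i$. Thus
\begin{equation}\label{eq:slack}
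\Pr\bigl(r^*(u,i)>t\mid w,y\bigr)=\exp\Bigl(-\int_{w+p_i-t}^{w+p_i}h_{u,i}\Bigr).
\end{equation}
Note also that $E_N$ is the distribution function of the best profit of link $N$, given $p$.

\emph{The cost of conditioning.} Suppose that non-roots choose parents independently. Assume that each chooses any $y$ with probability at most $\alpha_y$, where $\sum_y\alpha_y\le\alpha$, and chooses a root with probability at least $q>0$. Let $P$ be the matrix of these probabilities, restricted to non-roots. Then $\operatorname{tr}P^j\le\alpha(1-q)^{j-1}$. By the directed matrix-tree theorem,
\begin{equation}\label{eq:det}
\Pr(\text{forest})=\det(I-P)=\exp\Bigl(-\sum_{j\ge1}\frac{\operatorname{tr}P^j}{j}\Bigr)\ge e^{-\alpha(1+\ln(1/q))}.
\end{equation}

\subsection*{Case (A)}

Here $-\ln F_{u,i}\asymp h$. Define $w_0$ by $\sum_ih(w_0+p_i)=1$, and put $b_i=h(w_0+p_i)$. Roots have the largest $b_i$, so $b_x\le1/2$ for $x\notin R$. For $w=w_0+z$, the ratio $h(w+p_i)/b_i$ lies between $e^{-\kappa z}$ and $e^{-z/\kappa}$. In particular, $E_u(w)\le\exp(-ce^{|z|/\kappa})$ for $z\le0$. Hence \eqref{eq:row}, divided by $b_xb_y$, is at least $c$ for $z\in[0,1]$ and at most $C\psi(z)$ everywhere, where
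\[
\psi(z)=\begin{cases}e^{-2z/\kappa},&z\ge0,\\ \exp(2\kappa|z|-ce^{|z|/\kappa}),&z<0.\end{cases}
\]
So the normalizing constant of \eqref{eq:row} is of order $b_x$, and $\nu_x(y)\asymp b_y$. Given the parent, the density of $z$ is at least $c$ on $[0,1]$ and at most $C\psi$. Integrating \eqref{eq:slack} shows that, given the parent and for $t\le1$, the expected number of $t$-jumps is at most $Ct$. It also shows that a $t$-jump into a set $Y$ that avoids $x$ and $\pi(x)$ has probability at least $ct\sum_{y\in Y}b_y$. By \eqref{eq:det}, conditioning on a forest multiplies probabilities by at most $K^C$.

We next bound $\max_ib_i=h(w_0)$. Let $h(\theta)=\ln^2K/K$. W.h.p., every column of the market has at least $c\ln^2K$ entries above $\theta$. Suppose that $(M^*,p)$ has $w_0\le\theta-z_0$, for a large constant $z_0$, and fix a root $\rho$. The event $V_{u,\rho}\ge\theta$ requires $w\ge\theta$. Separating the cases $\pi(x)=\rho$ and $\pi(x)\ne\rho$, its probability under $\nu_x$ is at most
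\[
C\int_\theta^\infty\frac{h(w+p_x)}{b_x}h(w)\,dw+C\Pr(z\ge z_0)h(\theta)\le Ce^{-z_0/\kappa}\frac{\ln^2K}{K}.
\]
For large $z_0$, Chernoff's bound shows that column $\rho$ has $c\ln^2K$ such entries with probability at most $K^Ce^{-c\ln^2K}$, even after conditioning on a forest. Therefore w.h.p.\ $w_0>\theta-z_0$, and then $\max_ib_i\le C\ln^2K/K$.

Put $\mathcal O=\{y:b_y\ge1/(2K)\}$. This set contains $R$ and has $b$-mass at least $1/2$, so it has at least $cK/\ln^2K$ elements. Put $\theta_0=\theta-z_0-3\kappa\ln\ln K$. Then $Kh(\theta_0-2)$ is polylogarithmic, which gives the two stated properties of $\theta_0$. The bounds on $\psi$ and $E_N$ show that w.h.p.\ all profits are at least $\theta_0$. Hence w.h.p.\ $\max_yp_y\le q_+-\theta_0\le C\ln K$, and so $\min_yb_y\ge K^{-C}$. This proves the lemma in case (A).

\subsection*{Case (B)}

We first bound the prices. Consider a set $X$ of market links and a set $Y$ of channels with $K-|X|-|Y|<j:=\min\{|X|,|Y|\}$ and $j\ge1$. There are at most $2K^{3j}$ such pairs, and the larger set has more than $K/3$ elements. The probability that all entries between them are below $-\ln^2K$ is at most $e^{-cj\ln^2K}$. So w.h.p.\ this happens for no such pair.

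For $a\ge0$, let $Y$ be the channels of price at most $a$, and let $X$ be the holders of channels of price above $a+\ln^2K$. Since slacks are nonnegative and $V\le0$, all entries between $X$ and $Y$ are below $-\ln^2K$. Hence at least $\min\{|X|,|Y|\}$ prices lie in $(a,a+\ln^2K]$. Increasing $a$ by $\ln^2K$ thus doubles $|Y|$ or halves $|X|$. It follows that all prices are at most $\beta:=\ln^4K$.

Let $a^*$ be the $\lceil K/\beta\rceil$-th smallest price, and put $\mathcal O=\{y:p_y\le a^*\}$. By \eqref{eq:haz},
\[
-\ln E_u(w)\asymp\frac1K\sum_i\max\{0,-w-p_i\}.
\]
Therefore $E_u(w)\ge c$ for $w\ge-a^*-1$. Also, $E_u(-\beta-1)\ge e^{-C\beta}$, and $E_u(-\beta-z)\le e^{-cz}$ for $z\ge0$. The decreasing function $g(a)=\int_{-\infty}^{-a}E_u$ thus satisfies $g(0)\le2\beta$, $g(a^*)\ge c$ and $g(\beta)\ge e^{-C\beta}$. In particular,
\begin{equation}\label{eq:g}
g(\max\{a,a^*\})\ge(c/\beta)\,g(a)\qquad(a\ge0).
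\end{equation}
By \eqref{eq:row}, up to constant factors $\nu_x(y)$ is proportional to $g(\max\{p_x,p_y\})$. This weight is at most $g(p_x)$, and it is at least $(c/\beta)g(p_x)$ for $y\in\mathcal O$. So $e^{-C\beta}\le\nu_x(y)\le C\beta^2/K$, and $\nu_x(y)\ge c/(\beta K)$ on $\mathcal O\setminus\{x\}$. This proves (a).

The upper bound in (b) follows from \eqref{eq:slack} and $h\le1/K$. By \eqref{eq:g}, given the parent we have $w\le-a^*$ with probability at least $c/\beta$. In that case the integral in \eqref{eq:slack} is at least $ct/K$ for each ordinary $i$, which gives the lower bound. Finally, take $\theta_0=-\beta^2$. Given the parent, $\Pr(w<\theta_0)\le g(\beta^2)/g(\beta)\le e^{-c\beta^2}$. Similarly, $E_N(\theta_0)\le e^{-c\beta^2}$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:forest}}

Condition on a pair $(M^*,p^*)$ for which (a) and (b) of Lemma~\ref{lem:law} hold. Put $\Gamma_j=\Gamma^{10^j}$, and choose $c_0$ so that $\Lambda\ge\Gamma_5$. Let $D_m(S)$ be the set of channels whose chain reaches $S$ within $m$ steps. We first prove that the following hold w.h.p.
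\begin{enumerate}
\item[(F1)] If $S$ is a single channel or $S=R$, then $|D_m(S)|\le\Gamma_2m(|S|+m)$ for all $m\ge1$.
\item[(F2)] A chain of $m\ge\Gamma_2$ channels has at least $m/\Gamma_1$ ordinary channels. All depths are at most $\Gamma_2K/|R|$.
\item[(F3)] If $x$ has a descendant at distance $m\ge\Lambda$, then $|D_m(x)\cap\mathcal O|\ge m^2/\Lambda$.
\end{enumerate}

By \eqref{eq:det}, conditioning on a forest multiplies probabilities by at most $e^{\Gamma(1+\Gamma)}$. For (F1) and (F2), it is thus enough to bound each of polynomially many failure probabilities by $e^{-\Gamma_1}$ under independent parents.

\emph{Proof of (F1).} Draw $k=\lceil\Gamma_1\rceil$ independent uniform channels. Follow their chains one after another, each for at most $m$ steps, and stop on reaching $S$, a root or a visited channel. A sample can lie in $D_m(S)$ only if its chain meets $S$ or an earlier chain. Given the past, this has probability at most
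\[
\alpha=(m+1)\frac{\Gamma}{K}\bigl(|S|+k(m+1)\bigr).
\]
So the $k$-th moment of $|D_m(S)|/K$ is at most $\alpha^k$. By Markov's inequality, $|D_m(S)|\le e\alpha K$ except with probability $e^{-k}$.

\emph{Proof of (F2).} Each new step of a chain lands in $\mathcal O$ with probability at least $1/(2\Gamma^2)$. It lands in $R$ with probability at least $|R|/(\Gamma K)$. Chernoff's bound and the geometric tail give the two claims.

\emph{Proof of (F3).} Fix $x$ and $m$, and put $k=\lfloor m/(2\ln K)\rfloor$. Let $Z$ contain $x$, and contain each other channel independently with probability $3\ln K/m$. Let $A$ be the set of channels whose chain first meets $Z\cup R$ at $x$. Call $A$ \emph{thin} if
\begin{itemize}
\item $|A\cap\mathcal O|\ge\max\{2,|A|/\Gamma_3\}$,
\item $A\setminus\{x\}$ contains a chain of $2k$ channels whose first $k$ include at least $k/\Gamma_1$ ordinary ones, and
\item $|A|\le k^2/\Gamma_4$.
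\end{itemize}

Condition on $Z$, on a value of $A$ that satisfies the first and third conditions, and on the parents of all channels outside $A\setminus\{x\}$. The compatible choices of the remaining parents are exactly the trees on $A$ rooted at $x$. So these parents are independent samples from $P_A(z,y)=\nu_z(y)/\nu_z(A)$, conditioned on forming such a tree. Lemma~\ref{lem:law}(a) gives
\[
P_A(z,y)\le\frac{2\Gamma^2\Gamma_3}{|A|},\qquad P_A(z,x)\ge e^{-\Gamma},\qquad P_A(z,y)\ge\frac1{\Gamma^2|A|}\quad(y\in A\cap\mathcal O,\ y\ne z).
\]
The last $k$ steps of a chain as in the second condition must avoid the ordinary channels of its first half. By \eqref{eq:det} and a union bound over the start of the chain,
\begin{equation}\label{eq:thin}
\Pr(A\text{ is thin})\le K\exp\Bigl(2\Gamma^2\Gamma_3(1+\Gamma)-\frac{\Gamma_4}{2\Gamma_1\Gamma^2}\Bigr)\le e^{-\Gamma_1}.
\end{equation}

Now fix a forest that satisfies (F1) and (F2) but violates (F3) at $(x,m)$. Choose a chain of $2k$ channels that ends at a child of $x$. With probability at least $e^{-4}-K^{-2}$, the set $Z$ avoids this chain and meets every chain of $m$ channels. Then $A$ contains the chosen chain and $A\subseteq D_m(x)$. The second condition holds by (F2). Also by (F2), each channel of $A$ reaches $x$ or an ordinary channel of $A$ within $\lceil\Gamma_2\rceil$ steps. Together with (F1), this gives the first condition. Finally, $|A|\le\Gamma_3|A\cap\mathcal O|<\Gamma_3m^2/\Lambda\le k^2/\Gamma_4$. So $A$ is thin. By \eqref{eq:thin}, such forests have probability $O(e^{-\Gamma_1})$. A union bound over $x$ and $m$ proves (F3).

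We now also condition on a forest that satisfies (F1)--(F3). The rows are then independent and obey Lemma~\ref{lem:law}(b). The estimates below allow for a factor of two in the slacks.

\emph{Proof of (P1).} Let $t\in[1/(2K),1]$ be a power of two. By Chernoff's bound, a given chain of $m$ channels has more than $\Gamma_1(1+mt)$ channels with a $t$-jump with probability at most $e^{-\Gamma_1}$. There are at most $K^2$ chains. Monotonicity in $t$ handles the other values below $1$, and larger values are trivial.

\emph{Proof of (P2).} It suffices to treat $\ell\le K$. Each chain of the path can end in at most $2\ell$ places. The jumps of a simple path belong to different rows. So the expected number of such paths from a given start that end with their $\Lambda$-th jump is at most
\[
\Bigl(2\ell\cdot\frac{2\Gamma}{\Lambda\ell}\Bigr)^\Lambda\le2^{-\Lambda}.
\]

\emph{Proof of (P3).} Let $\sigma_0\in(\sigma/4,\sigma/2]$ be a power of two, and put $\ell_0=\Lambda^7/\sigma_0$. If all depths are below $\Lambda\ell_0$, take $\ell=\Lambda\ell_0$. There are then no landmarks, and nothing to prove. This covers all but $O(\log K)$ values of $\sigma_0$.

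Otherwise take $\ell=\ell_0$. Since some depth is at least $\Lambda\ell$, (F2) gives $|R|\le\Gamma_2K/(\Lambda\ell)$, and (F3) gives $\ell^2\le K/\Lambda$. By (F1), $|D_{2\ell}(R)|\le K/2$. Every other channel lies in $D_{2\ell}(z)$ for some landmark $z$. By (F1), $|D_{2\ell}(z)|\le\Lambda\ell^2$ for every channel $z$. So the number $J$ of landmarks is at least $K/(2\Lambda\ell^2)$.

By (F3), each cell has at least $\ell^2/(2\Lambda)$ ordinary channels. Landmarks whose stems contain a given channel have the same $\ell$-th ancestor $z$, and their cells are disjoint subsets of $D_{2\ell}(z)$. There are thus at most $2\Lambda^2\le\Lambda^3$ of them. This is the first property.

Fix disjoint nonempty sets $X$ and $Y$ of landmarks. The stems of $X$ cover at least $|X|\ell/\Lambda^3$ channels, none of them a root. Independently, each has a $\sigma_0$-jump into the cells of $Y$ with probability at least
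\[
\frac{\sigma_0}{\Gamma K}\Bigl(\frac{|Y|\ell^2}{2\Lambda}-2\Bigr)\ge\frac{\sigma_0|Y|\ell^2}{\Lambda^2K}\ge\frac{\sigma_0|Y|}{2\Lambda^3J}.
\]
So there is no such jump with probability at most $\exp(-\Lambda|X||Y|/(2J))$. Suppose that fewer than $j=\min\{|X|,|Y|\}$ landmarks lie outside $X\cup Y$. Then the larger set has more than $J/3$ elements, and this probability is at most $e^{-\Lambda j/6}$. There are at most $2K^{2j}$ such pairs. A union bound over the pairs and over $\sigma_0$ completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:level}}

\emph{Part (i).} Cut the path into $\lfloor m/(4L)\rfloor$ consecutive pieces of $4L$ edges. At most one piece has $o$ in its interior. At most $\varepsilon m\Lambda\ell\le m/(16L)$ pieces contain an edge of slack above $1/(\Lambda\ell)$. So at least $3m/(16L)-2\ge m/(8L)$ pieces have neither defect.

Consider one of them. It has at least $2L-1$ interior bidders, all of them active links. Each is entered along its edge of $M^*$, that is, from the top of a cluster. Lift the piece to a path of channels, from the channel held by the first interior bidder to the channel held by the last. Inside each cluster, the lift follows the chain from the entry channel to the top. The clusters are distinct, so the lift is simple. Its jumps have slack at most $1/(\Lambda\ell)$, and it has at least $2L-1$ active channels.

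If all its maximal chains had fewer than $2\ell$ channels, then (P2) and \eqref{eq:active} would allow only $11\Lambda^{13}<2L-1$ active channels. So the lift contains a chain of $2\ell$ channels, and hence a landmark other than its first channel. This landmark lies in an interior cluster of the piece. Different pieces have disjoint interiors, which proves the first claim.

For an upcrossing with $m$ edges, \eqref{eq:up} gives $\tau\le\varepsilon m-\sum_er^*(e)$. So its total slack is at most $\varepsilon m$, and $m\ge\tau/\varepsilon=\Lambda^{18}/2$. It therefore has at least $\Lambda^4/16\ge2\Lambda^3$ landmarks.

\emph{Part (ii).} Let $I=(a,a+2\sigma)$, and let $n(I)$ be the number of landmarks with level in $I$. Divide $I$ into $4L$ subintervals of length $\tau$. Call an edge of a strand \emph{steep} if it falls across a whole subinterval.

A strand is a cycle, or it starts at level at most $a$. So for each subinterval, the number of its edges that fall across the subinterval is at most the number of its upcrossings of that subinterval. Distinct upcrossings, whether of the same or of different subintervals, have disjoint sets of interior clusters. By part (i),
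\begin{equation}\label{eq:steep}
\#\{\text{steep edges}\}\le n(I)/(2\Lambda^3).
\end{equation}

Every route from level at least $a+2\sigma$ to level at most $a$ uses a steep edge. To see this, truncate all levels to $[a,a+2\sigma]$. An edge of a strand that is not steep lowers the truncated level by less than $2\tau$. By \eqref{eq:down}, an edge $e$ outside the strands lowers it by at most $\varepsilon+r^*(e)<2\tau+r^*(e)$. Without a steep edge, the total fall would be less than $2\tau L+\sigma=2\sigma$. Part (ii) now follows from \eqref{eq:steep}.

\emph{Part (iii).} For each steep edge at an active link $u(x)$, mark the channel $x$. Call a landmark \emph{damaged} if its stem or its cell contains a marked channel. A channel lies in at most one cell and on at most $\Lambda^3$ stems. By \eqref{eq:steep}, at most $n(I)$ landmarks are damaged.

Let $n^+$ and $n^-$ count the landmarks of level at least $a+2\sigma$ and at most $a$, respectively. Let $X$ and $Y$ be the undamaged ones among them. A $\sigma$-jump from a stem of $X$ to a cell of $Y$ would give a route from $X$ to $Y$ with no marked channel. Such a route has no steep edge, which is impossible. By (P3),
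\[
2n(I)\ge\min\{|X|,|Y|\}\ge\min\{n^+,n^-\}-n(I).
\]
Hence $n(I)\ge\min\{n^+,n^-\}/3$.

Suppose that (iii) fails. Apply this bound to the $\Lambda/2$ consecutive intervals of length $2\sigma$ between $a$ and $a+\Lambda\sigma$. Across each of them, either the number of landmarks below grows by a factor of at least $4/3$, or the number above shrinks by such a factor. Both numbers are monotone and stay in $[1,K]$. So $\Lambda/2\le2\log_{4/3}K$, which is false. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:stage}}

\emph{The auction stays tight.} At the start, all arc costs are nonnegative, and all clusters have level in $[-s,s]$. The level of a bidder $u$ is the minimum of $r^*(u,y)+d_B$ over its edges. Some edge has zero slack, so this level is also in $[-s,s]$.

Step B.1 replaces negative arcs by positive ones. By maximality, afterward every unfilled cluster has $j>H$ and is not raised. In step B.2, a negative arc from $v$ to $v'$ has $j(v')\le j(v)+1$, so its cost falls by at most $\delta/H$. Any other arc ends the step with cost at least $-\delta$. By induction, after $k$ rounds all costs are at least $-\delta(1+k/H)$. So the auction ends in a $2\delta$-tight state, with all levels in $[-s,5s]$.

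\emph{All clusters are filled.} Otherwise some strand leads from an unfilled cluster to a bidder with spare capacity. Unfilled clusters were never raised, so their levels are at most $s$. The bidder was raised by $\delta$ in every round, so its level is at least $3s$. The strand therefore contains upcrossings of $(s,s+\tau)$ and $(3s-\tau,3s)$. By Lemma~\ref{lem:level}(i), both intervals contain levels of landmarks. Since $\Lambda\sigma=s/\Lambda$, this contradicts Lemma~\ref{lem:level}(iii) with $a=s+\tau$.

From now on all strands are cycles, and Lemma~\ref{lem:level} applies to every real $a$. In the pricing phase all lengths are at least $\varepsilon-2\delta\ge\varepsilon/2$. By the triangle inequality, the state after step C.1 is $\varepsilon$-tight. The pool is not raised. Below, $d$ denotes the levels after this step. If there are landmarks, let $\alpha$ and $\alpha'$ be their lowest and highest levels. Lemma~\ref{lem:level}(iii) gives $\alpha'-\alpha<\Lambda\sigma$.

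\emph{Upper bound.} From any channel, the chain gives a route to a landmark or to $o$. If there are no landmarks, Lemma~\ref{lem:level}(ii) gives $d_B<d_o+2\sigma$ for every cluster $B$. Otherwise it gives $d_B<\max\{\alpha',d_o\}+2\sigma$. In this case some landmark has depth exactly $\ell$, since the ancestor at depth $\ell$ of a landmark is a landmark. It has a route to $o$, so Lemma~\ref{lem:level}(ii) also gives $d_o>\alpha-2\sigma$. In both cases,
\begin{equation}\label{eq:upper}
d_B-d_o\le\Lambda\sigma+4\sigma.
\end{equation}
A cluster that was raised by the full amount $8s$ would have $d_B-d_o\ge-s+8s-5s=2s$, contradicting \eqref{eq:upper}. So every cluster has distance less than $8s$ to $o$.

\emph{Lower bound.} Take a shortest path from a cluster $B$ to $o$ in step C.1. Each of its vertices was raised by exactly its distance, so each of its arcs now has cost $-\varepsilon$. By \eqref{eq:red}, the level falls along arcs from edges outside $M$. Along an arc from an edge $e\in M$, it changes by $r^*(e)-\varepsilon$. So the level can rise only along \emph{heavy} edges, meaning edges of $M$ with slack above $\varepsilon$. If the path has no heavy edge, then $d_B\ge d_o$.

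A heavy edge is not in $M^*$, so it lies on a strand. Let this cycle have $m$ edges. Summing \eqref{eq:up} around it in the earlier $2\delta$-tight state gives
\[
\varepsilon<\sum_er^*(e)\le2\delta m.
\]
Thus $m\ge\Lambda^{16}/2\ge32L$, and the cycle contains a landmark by Lemma~\ref{lem:level}(i). All its vertices then have levels in $(\alpha-\tau,\alpha'+\tau)$. Indeed, otherwise the cycle would contain an upcrossing of $(\alpha-\tau,\alpha)$ or of $(\alpha',\alpha'+\tau)$, and these intervals contain no level of a landmark.

On our shortest path, the level does not rise before the first heavy edge or after the last one. Hence $d_B\ge\alpha-\tau$ and $d_o\le\alpha'+\tau$, so
\begin{equation}\label{eq:lower}
d_B-d_o\ge-\Lambda\sigma-2\tau.
\end{equation}
For $y\in B$, the new estimate is $p_y+w_o=p^*_y+d_B-d_o$. By \eqref{eq:upper} and \eqref{eq:lower}, its error is at most $2\Lambda\sigma=2s/\Lambda\le s/2$. \hfill$\blacksquare$

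\end{document}
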